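# Objective Bayesian inference beyond the Dhillon distribution: a general theorem on posterior propriety

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions for the propriety of objective posteriors that can be checked without computing the Fisher information. They apply to lifetime models with any number of parameters whose unnormalized density is tame, for example built from algebraic operations, exponentials and logarithms. If the log-lifetime has a log-concave density and its standardized location score has a uniformly bounded moment of order above two, the Jeffreys posterior is proper as soon as two observations differ. Order two is not enough. We also introduce the total variation prior, a finite-sample analogue of the Jeffreys prior that needs no moment condition. Both results extend to polynomial tails, covariates, censoring, cure fractions and competing risks. Up to a constant, the total variation prior is the smallest invariant score-based prior that is monotone under loss of data, so its posterior is proper whenever that of any such prior is.

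## 1. Introduction

Reliability analysis uses flexible lifetime laws to describe hazards that are not monotone. One example is the Dhillon, or log-logistic, distribution, with survival function $1/(1+\theta t^\beta)$. Ramos et al. [1] showed that its Jeffreys prior is $1/(\beta\theta)$ and that the posterior is proper when two observations differ. They closed by asking for objective priors that keep this property under censoring, truncation, covariates, cure fractions and competing risks.

Behind this request lies a general difficulty. Northrop and Attalides [2] recall the experience that the Jeffreys posterior is almost always proper, but note that no general theory is available and that each model must be treated separately. There are also important exceptions. For the generalized gamma distribution, the Jeffreys posterior is improper at every sample size [3, 4].

Existing criteria concern particular classes, such as generalized linear models [5] and one-parameter exponential families [6]. Others require the asymptotic form of the prior [4], or assume a proper prior for the shape parameters [7, 8].

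We bound the prior mass using only envelopes of the densities. If the densities admit a common location–scale bound, the mass of all parameter values with roughly the same location and scale is uniformly bounded, however many shape parameters there are. For the Jeffreys prior this needs one further condition, which prevents the density from developing a sharp edge. For the total variation prior it needs none. In the log-concave case, the posterior normalizing constant is then bounded by a multiple of the Dhillon constant studied in [1].

The proofs borrow two classical tools: the volume formula for zonoids [9], and the estimation of volumes by counting solutions of equations in tame geometry [10]. Total variation is among the invariant distances considered by Jeffreys [11, §3.10]. Dette et al. [12] used it to build priors for a scalar skewness parameter, which is the closest precedent we know for our prior.

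Section 2 presents the models and priors. Section 3 bounds the prior mass. Section 4 proves the propriety results and shows where they stop. Section 5 treats standard lifetime distributions, and Section 6 concludes.

## 2. Background and properties

We work with $Y=\log T$. In the Dhillon model, $Y$ is logistic with location $\mu=-(\log\theta)/\beta$ and scale $\sigma=1/\beta$, and
$$\frac{d\beta\,d\theta}{\beta\theta}=\frac{d\mu\,d\sigma}{\sigma^2}.$$
We write $\ell(z)=e^z/(1+e^z)^2$ for the logistic density.

In general, the parameter $\lambda$ ranges over an open set $\Lambda\subset\mathbb R^d$, and $\nabla$ is the gradient in $\lambda$. We always assume that $\lambda\mapsto f(\cdot\mid\lambda)$ is differentiable in $L^1$ with derivative $f\,\nabla\log f$. The score $S$ then has mean zero, and scores of independent observations add. Data $Z$ produced by a parameter-free mechanism, such as censoring, have score $E(S\mid Z)$. Whenever the Jeffreys prior is used, the Fisher information is assumed finite. The letter $C$ denotes positive constants that do not depend on $\lambda$.

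### 2.1 Tame families

Fix an o-minimal expansion of the real field containing $\exp$ and the normal distribution function $\Phi$ [13, 14]. Every function built from finitely many algebraic operations, exponentials, logarithms, applications of $\Phi$ and case distinctions by inequalities is *definable* in it. We use the following facts [15].

* **(O1)** A definable function on an open set is $C^2$ on a definable open subset of full measure, and its partial derivatives are definable.
* **(O2)** A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
* **(O3)** In a definable family of sets, the number of connected components is uniformly bounded.

A family of densities on $\mathbb R$ is **tame** if $f(y\mid\lambda)=k(y,\lambda)/k_0(\lambda)$, where $k$ is definable, the set $\{k>0\}$ is open with an interval as its section at each $\lambda$, and $k$ is $C^1$ on this set. The normalizing constant $k_0$ need not be definable.

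Let $F$ be the distribution function, $R=1-F$, and $\psi=\partial_y\log k$. Given Borel functions $\mu(\lambda)$ and $\sigma(\lambda)>0$, put $\rho=\sigma+|y-\mu|$. Our two conditions are that, wherever $f>0$,
$$f(y\mid\lambda)\le K\sigma^\alpha\rho^{-1-\alpha},\tag{A}$$
$$F(y\mid\lambda)\,R(y\mid\lambda)\,|\rho\,\psi(y,\lambda)|^q\le K,\tag{B}$$
for constants $K$, $\alpha>0$ and $q>2$. Neither involves a derivative with respect to the parameters.

**Lemma 2.1.** *Let the densities of a tame family be log-concave, with smallest mode $\mu$ and supremum $1/\sigma$. Then*
$$f(y\mid\lambda)\le\sigma^{-1}e^{1-|y-\mu|/\sigma},\tag{1}$$
*so (A) holds for every $\alpha>0$. Moreover, (B) holds if*
$$\sup_\lambda E_\lambda|\sigma\,\psi(Y,\lambda)|^{q'}<\infty\quad\text{for some }q'>2.\tag{B$'$}$$

*Proof.* See Appendix A. ∎

### 2.2 The total variation prior

Let $S_1,\dots,S_d$ be independent copies of the score of the experiment, and let $I=E(SS^\top)$. Expanding the determinant gives $E\det(S_1,\dots,S_d)^2=d!\det I$. Thus the Jeffreys prior $\pi_J=\sqrt{\det I}$ is proportional to the $L^2$ norm of a random determinant. We define the **total variation prior** as its $L^1$ norm,
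$$\pi_V(\lambda)=E_\lambda|\det(S_1,\dots,S_d)|.$$
It is proportional to the Holmes–Thompson volume [16] of the norm $v\mapsto E|v\cdot S|$, the infinitesimal form of the total variation distance. It is invariant under reparametrization and under one-to-one transformations of the data.

The two priors are closely related. In a location–scale model the score is a linear image of a vector with fixed law, so they are proportional. In particular, $\pi_V\propto1/(\beta\theta)$ for the Dhillon model.

For $n$ i.i.d. observations with finite information, $n^{-d/2}\pi_V$ converges pointwise to the one-observation Jeffreys prior, times a constant depending only on $d$. This follows from the central limit theorem, because the normalized determinants have constant second moment.

For a measurable map $\zeta$ from a $\sigma$-finite space $(X,\nu)$ to $\mathbb R^d$, put
$$D(\zeta)=\int_{X^d}|\det(\zeta(x_1),\dots,\zeta(x_d))|\,d\nu^{\otimes d}.$$
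If $\zeta$ is integrable, the zonoid $\mathcal Z(\zeta)=\{\int\chi\zeta\,d\nu:|\chi|\le1\}$ is compact and convex. Its support function is $v\mapsto\int|v\cdot\zeta|\,d\nu$ and its volume is $2^dD(\zeta)/d!$ [9].

**Lemma 2.2.** *If $\|v\cdot S\|_1\le\int|v\cdot\zeta|\,d\nu$ for all $v$, then $\pi_V\le D(\zeta)$. If the same bound holds for $\|v\cdot S\|_2$, then $\pi_J\le D(\zeta)$.*

*Proof.* If $v\cdot\zeta=0$ almost everywhere for some $v\ne0$, the prior vanishes. Otherwise $\int|\det(z,\zeta(x_2),\dots,\zeta(x_d))|$ is bounded below by a positive multiple of $|z|$, so either $D(\zeta)=\infty$ or $\zeta$ is integrable. Assume the latter.

The first hypothesis gives $\mathcal Z(S)\subset\mathcal Z(\zeta)$, and we compare volumes. The second places the image of the unit ball under $I^{1/2}$ inside $\mathcal Z(\zeta)$. The unit ball contains the $\ell^1$ ball, whose volume is $2^d/d!$, and the bound follows. ∎

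A **monotone rule** assigns a number $V(S)\in[0,\infty]$ to the law of each integrable centered vector in $\mathbb R^d$, in such a way that
$$V(AS)=|\det A|\,V(S),\qquad V(E(S\mid Z))\le V(S),\qquad V(S_0)>0.$$
Here $A$ is any invertible matrix, $Z$ is any random element, and $S_0$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$.

The first requirement is invariance. The second says that discarding data cannot increase the unnormalized prior. By Jensen's inequality and Lemma 2.2, both $\pi_V$ and $\pi_J$ are monotone rules, with $\pi_J=\infty$ for scores of infinite variance.

**Theorem 2.3.** *Every monotone rule satisfies $V(S)\ge V(S_0)\,\pi_V/(2^dd!)$. Hence, in any model and for any data, if some monotone rule yields a finite posterior normalizing constant, so does $\pi_V$.*

*Proof.* Assume $\pi_V>0$. Choose $z_1,\dots,z_d\in\mathcal Z(S)$ to maximize $|\det A|$, where $A=(z_1,\dots,z_d)$. By Cramer's rule, $\mathcal Z(S)\subset A[-1,1]^d$, so $\pi_V\le d!\,|\det A|$.

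Write $z_j=E[\chi_j(S)S]$ with $|\chi_j|\le1$. Draw $J$ uniformly from $\{1,\dots,d\}$, independently of $S$. Given $S$ and $J=j$, draw a sign $\varepsilon$ with mean $\{\chi_j(S)-E\chi_j(S)\}/2$. Then
$$P(J=j,\ \varepsilon=\pm1)=\frac1{2d},\qquad E[S;\ J=j,\ \varepsilon=\pm1]=\pm\frac{z_j}{4d}.$$
Thus $E(S\mid J,\varepsilon)$ has the law of $AS_0/2$, and $V(S)\ge2^{-d}|\det A|\,V(S_0)$. ∎

## 3. Bounds for the prior mass

A **tame experiment** consists of independent variables of two kinds. There are $m$ real variables with tame densities $f_i$, and $m'\ge0$ binary variables whose success probabilities $\omega_j(\lambda)\in(0,1)$ are definable and $C^1$.

**Theorem 3.1.** *For every tame experiment there is an integer $N$ such that the following hold for all Borel sets $\Lambda_0\subset\Lambda$ and all nonnegative Borel functions $H_i$ and $W_i$.*

*(a) If $f_i(y\mid\lambda)\le H_i(y)$ for $\lambda\in\Lambda_0$, then*
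$$\int_{\Lambda_0}\pi_V\,d\lambda\le N\Big\{4m'+2\sum_i\Big(\int H_i\,dy\Big)^2\Big\}^d.$$

*(b) If $\sqrt{F_iR_i}\,(y\mid\lambda)\le W_i(y,\psi_i(y,\lambda))$ for $\lambda\in\Lambda_0$ and $y$ in the support, then*
$$\int_{\Lambda_0}\pi_J\,d\lambda\le N\Big\{4m'+\sum_i\iint W_i(y,u)\,du\,dy\Big\}^d.$$

*Proof.* **Step 1: a bound for each score.** Use the $L^1$ norm for (a) and the $L^2$ norm for (b). For the score $s$ of each variable we find a measure space $(X,\nu)$, a definable function $g$, a weight $w$ and a majorant $W$ such that, for almost every $\lambda\in\Lambda_0$ and all $v$,
$$\|v\cdot s\|\le\int_X w(x,\lambda)\,|v\cdot\nabla g(x,\lambda)|\,d\nu(x),\qquad w(x,\lambda)\le W(x,g(x,\lambda)).\tag{2}$$
In each case $g$ is $C^1$ on a definable open set, outside which we set $w=0$.

For a binary variable, take $X$ to be a point, $g=\omega$ and $w=\{\omega(1-\omega)\}^{-1/2}$. Take $W(u)=\{u(1-u)\}^{-1/2}$ on $(0,1)$, whose integral is less than $4$.

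For a real variable in (a), let $Y'$ be an independent copy of $Y$. By Jensen's inequality,
$$E|v\cdot s(Y)|\le E|v\cdot s(Y)-v\cdot s(Y')|.$$
Take $X=\mathbb R^2$, $g=\log k(y,\lambda)-\log k(y',\lambda)$ and $w=f(y)f(y')$. The normalizing constant cancels, so $s(y)-s(y')=\nabla g$. Since $w=f(y)^2e^{-g}=f(y')^2e^{g}$, we may take
$$W(y,y',u)=\min\{H(y)^2e^{-u},\ H(y')^2e^{u}\},$$
whose integral in $u$ is $2H(y)H(y')$.

For a real variable in (b), the function $y\mapsto v\cdot s(y)$ is continuous and definable for fixed $\lambda$. By (O2), it is locally absolutely continuous on the support. By (O1), for almost every $\lambda$ its derivative equals $v\cdot\nabla\psi$ almost everywhere. Therefore
$$|v\cdot s(Y)-v\cdot s(Y')|\le\int|v\cdot\nabla\psi(y,\lambda)|\,\mathbf 1\{y\text{ lies between }Y\text{ and }Y'\}\,dy.$$
The left side has $L^2$ norm $\sqrt2\,\|v\cdot s\|_2$, and the indicator has $L^2$ norm $\sqrt{2F(y)R(y)}$. Minkowski's inequality gives (2) with $X=\mathbb R$, $g=\psi$ and $w=\sqrt{FR}$.

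**Step 2: a Jacobian bound for the prior.** By the triangle inequality, (2) holds for the total score, with $X$ the disjoint union of the spaces above. For $\boldsymbol x\in X^d$, put
$$G_{\boldsymbol x}(\lambda)=(g(x_1,\lambda),\dots,g(x_d,\lambda)).$$
Lemma 2.2, applied to $\zeta=w\nabla g$, bounds the relevant prior $\pi$ by
$$\pi(\lambda)\le\int_{X^d}|\det\nabla G_{\boldsymbol x}(\lambda)|\prod_{j=1}^dW(x_j,g(x_j,\lambda))\,d\nu^{\otimes d}.$$
The integrand is taken to be zero outside the open set where $G_{\boldsymbol x}$ is defined.

**Step 3: counting solutions.** The sets $\{\lambda:G_{\boldsymbol x}(\lambda)=\boldsymbol u\}$ form finitely many definable families indexed by $(\boldsymbol x,\boldsymbol u)$. A solution with nonzero Jacobian is isolated. By (O3), there are at most $N$ such solutions, with $N$ independent of $(\boldsymbol x,\boldsymbol u)$. Tonelli's theorem and the area formula now give
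$$\int_{\Lambda_0}\pi\,d\lambda\le N\int_{X^d}\int_{\mathbb R^d}\prod_jW(x_j,u_j)\,d\boldsymbol u\,d\nu^{\otimes d}=N\Big(\int_X\int_{\mathbb R}W\,du\,d\nu\Big)^d.\qquad∎$$

**Corollary 3.2.** *Suppose that each $f_i$ satisfies (A), with functions $\mu_i$ and $\sigma_i$. For each $M$, the sets*
$$\{\lambda:\ \sigma_{0i}\le\sigma_i(\lambda)<2\sigma_{0i},\ \ |\mu_i(\lambda)-\mu_{0i}|\le M\sigma_{0i}\ \text{ for all }i\}$$
*have $\pi_V$-mass bounded uniformly in the constants $\mu_{0i}\in\mathbb R$ and $\sigma_{0i}>0$. If (B) also holds, the same is true for $\pi_J$.*

*Proof.* Drop the index $i$ and put $\rho_0=\sigma_0+|y-\mu_0|$. On such a set, $\rho_0/(1+M)\le\rho\le(2+M)\rho_0$. By (A) we may take $H=C\sigma_0^\alpha\rho_0^{-1-\alpha}$, whose integral is $2C/\alpha$.

Integrating (A) over the tail beyond $y$ gives $FR\le C(\sigma/\rho)^\alpha$. Together with (B), this allows
$$W(y,u)=C\min\{(\sigma_0/\rho_0)^{\alpha/2},\ |\rho_0u|^{-q/2}\}.$$
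Since $q>2$, we have $\int W\,du=C\rho_0^{-1}(\sigma_0/\rho_0)^{\alpha(1/2-1/q)}$. Its integral in $y$ is finite and independent of $(\mu_0,\sigma_0)$. ∎

## 4. Bayesian inference

Unit $i$ has covariates $x_i\in\mathbb R^p$ and a latent log-lifetime $Y_{ic}$ for each of finitely many causes $c$. It may also have a binary cure indicator, with probability $\omega_i(\lambda)$ that can depend on covariates. These variables form a tame experiment. We assume that the density $f_{ic}$ satisfies (A) with
$$\mu=x_i^\top b_c(\lambda),\qquad\sigma=\sigma_c(\lambda),$$
for some Borel functions $b_c$ and $\sigma_c$.

A unit that is not cured fails at $\min_cY_{ic}$. Noninformative right, left and interval censoring are allowed. The cause of each exactly observed failure is recorded. The prior may be computed from the observed experiment or from the latent one.

Let $E_c$ be the set of units with an exactly observed failure from cause $c$, at log-times $y_i$, and put
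$$n_c=|E_c|,\qquad n_c^0=\max_{b\in\mathbb R^p}\#\{i\in E_c:y_i=x_i^\top b\}.$$
Without covariates, $x_i=1$ and $n_c^0$ is the largest number of tied failures. All remaining likelihood factors are probabilities, so
$$L(\lambda)\le\prod_c\prod_{i\in E_c}f_{ic}(y_i\mid\lambda).\tag{3}$$
As usual, we disregard degenerate cases where $L\pi$ vanishes almost everywhere.

### 4.1 Total variation and Jeffreys priors

**Theorem 4.1.** *Suppose that $\{x_i:i\in E_c\}$ spans $\mathbb R^p$ for every $c$. Then*
$$\int_\Lambda\prod_c\sigma_c(\lambda)^{r_c}\,L(\lambda)\,\pi_V(\lambda)\,d\lambda<\infty$$
*whenever $n_c^0-\alpha(n_c-n_c^0)<r_c<n_c$ for all $c$. In particular, the posterior is proper if*
$$\alpha(n_c-n_c^0)>n_c^0\quad\text{for every }c.\tag{4}$$
*If (B) also holds, the same conclusions hold for the Jeffreys prior.*

*Proof.* By monotonicity it suffices to treat the prior of the latent experiment. Partition $\mathbb R^p\times(0,\infty)$ into the boxes
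$$Q=2^j\big(l+[0,1)^p\big)\times[2^j,2^{j+1}),\qquad j\in\mathbb Z,\ l\in\mathbb Z^p.$$
They all have the same mass under $db\,d\sigma/\sigma^{p+1}$. Choose a box $Q_c$ for each cause. By Corollary 3.2 with $M=\max_i\|x_i\|_1$, the set
$$\{\lambda:(b_c(\lambda),\sigma_c(\lambda))\in Q_c\text{ for all }c\}$$
has prior mass at most $C$, independently of the choice.

Put
$$\bar L_c(b,\sigma)=\sigma^{r_c}\prod_{i\in E_c}\frac{\sigma^\alpha}{(\sigma+|y_i-x_i^\top b|)^{1+\alpha}}.$$
The ratio of the supremum to the infimum of $\bar L_c$ on a box is uniformly bounded. By (3) and (A), the integral in the statement is therefore at most
$$C\prod_c\sum_Q\sup_Q\bar L_c\le C\prod_c\iint\bar L_c(b,\sigma)\,\frac{db\,d\sigma}{\sigma^{p+1}}.\tag{5}$$
Appendix B shows that these integrals are finite in the stated range. ∎

Condition (4) does not involve the number $d$ of parameters, and it cannot be weakened. For a complete sample from the location–scale Student family with $\alpha$ degrees of freedom, both priors are proportional to $\sigma^{-2}$. If a value $y_0$ occurs $n^0$ times, the region $|\mu-y_0|<\sigma<1$ contributes at least $C^{-1}\int_0^1\sigma^{\alpha(n-n^0)-n^0-1}d\sigma$.

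**Corollary 4.2.** *In the experiment above, replace assumption (A) by the model $Y_{ic}=x_i^\top\tilde b_c+\varepsilon_{ic}$, with an intercept, where the errors for each cause have a common log-concave density depending on $\lambda$. Suppose that*
$$\{(x_i,y_i):i\in E_c\}\ \text{ spans }\mathbb R^{p+1}\text{ for every }c.\tag{6}$$
*Then the $\pi_V$-posterior is proper. If the errors satisfy (B′), so is the Jeffreys posterior. Without covariates, (6) says that each cause has two distinct failure times.*

*Proof.* Absorb the mode of the error into the intercept and apply Lemma 2.1. Condition (6) gives full rank and $n_c>n_c^0$, so (4) holds for large $\alpha$. ∎

The next result shows that the integral estimated in [1] controls all these models.

**Proposition 4.3.** *For $n$ complete i.i.d. observations from a tame log-concave family, the posterior normalizing constant under $\pi_V$ is at most $C$ times that of the Dhillon model under $1/(\beta\theta)$. The constant $C$ depends only on the family and on $n$. Under (B′), the same holds for $\pi_J$.*

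*Proof.* Let $(\mu,\sigma)$ lie in the box $[\mu_0,\mu_0+\sigma_0)\times[\sigma_0,2\sigma_0)$. By (1) and $e^{-|z|}\le4\ell(z)$,
$$f(y\mid\lambda)\le\frac{16e^{3/2}}{\sigma'}\,\ell\Big(\frac{y-\mu'}{\sigma'}\Big)\quad\text{for all }(\mu',\sigma')\in[\mu_0,\mu_0+\sigma_0)\times[2\sigma_0,4\sigma_0).$$
These last rectangles partition the half-plane, and each has mass $1/4$ under $d\mu'd\sigma'/\sigma'^2$. Multiply over the observations, average over each rectangle, and sum using Corollary 3.2. ∎

We next allow delayed entry. Unit $i$ is sampled conditionally on $\min_cY_{ic}>a_i$, where $a_i\in[-\infty,\infty)$ is fixed and this event has positive probability for every $\lambda$. The unit then fails or is right-censored at some $y_i>a_i$.

**Proposition 4.4.** *In the model of Corollary 4.2 without a cure fraction, compute $\pi_V$ from the truncated experiment. The posterior is proper in each of the following cases.*

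1. *The failures with $a_i=-\infty$ satisfy (6).*
2. *There are no covariates, all $a_i$ are finite, and each cause has two distinct failure times.*

*Proof.* See Appendix C. ∎

### 4.2 Reference prior

Consider a complete i.i.d. sample from a tame family $Y=\xi+\tau Z$, where the law of $Z$ depends on a shape vector $\eta$. With $(\xi,\tau)$ as nuisance parameters, the reference prior for $\eta$ has the usual form for a group model [17]:
$$\pi_R(\xi,\tau,\eta)=\tau^{-1}\sqrt{\det I_{\eta\eta\cdot(\xi,\tau)}},$$
where $I_{\eta\eta\cdot(\xi,\tau)}$ is the Schur complement in the one-observation information matrix.

**Proposition 4.5.** *Suppose (A) and (B) hold with $\mu=\xi+\tau\mu_*(\eta)$ and $\sigma=\tau\sigma_*(\eta)$. The reference posterior is proper if $n\ge2$ and $\alpha(n-n^0)>n^0-1$. In particular, it is proper for every sample of size $n\ge2$ without ties.*

*Proof.* Fix $\eta$. Let $I_0$ be the information matrix, at $(0,1)$, of the location–scale family generated by $Z_0=(Y-\mu)/\sigma$. The $(\xi,\tau)$ block of the information has determinant $(\tau\sigma)^{-2}\det I_0$, so
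$$\pi_R\propto\frac{\sigma\,\pi_J}{\sqrt{\det I_0}}.$$
By Theorem 4.1 with $r=1$, it suffices to bound $I_0$ below uniformly in $\eta$.

For a unit vector $v$, let $\chi(z)=\int_{-\infty}^z(v_1+v_2t)(1+t^2)^{-2}dt$, so that $|\chi|\le2$. Differentiate the expectation of $\chi$ in the direction $v$ and apply the Cauchy–Schwarz inequality. This gives
$$2\sqrt{v^\top I_0v}\ \ge\ E\,\frac{(v_1+v_2Z_0)^2}{(1+Z_0^2)^2}.$$

By (A), the density of $Z_0$ is at most $K$, and $P(|Z_0|>M)\le1/4$ for some fixed $M$. For $\epsilon\le1/2$, the set $\{|z|\le M:|v_1+v_2z|<\epsilon\}$ is empty if $|v_2|\le1/(2+2M)$, and otherwise has length at most $4\epsilon(1+M)$. For a fixed small $\epsilon$ its probability is at most $1/4$. The expectation is then at least $\epsilon^2/\{2(1+M^2)^2\}$. ∎

### 4.3 Improper posteriors

Some tameness is needed. If the mean and variance of a normal law run along a curve of infinite length in a compact subset of the half-plane, both posteriors are improper. The exponent in (B) is also sharp.

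**Proposition 4.6.** *There is a tame log-concave family that satisfies (A), and satisfies (B) and (B′) with exponent $2$, whose Jeffreys posterior is improper for every sample.*

*Proof.* For $\lambda>4$, put $\gamma=e^\lambda/\lambda^2>3$, $t=\gamma(y-\lambda)$ and
$$k(y,\lambda)=\ell(y)\exp(-e^t).$$
This is a Dhillon law with a tapered upper tail. We have $1/(2e)\le k_0\le1$, so (A) holds with $\mu=0$ and $\sigma=1$. Also $\psi=\ell'/\ell-\gamma e^t$. Using $|\ell'/\ell|\le1$ and $\ell(y)\le e^{-y}$,
$$E[(1+|Y|)^2\psi^2]\le C+C\gamma e^{-\lambda}\int(1+\lambda+|t|)^2e^{2t+|t|/3-e^t}dt\le C.$$
Since $\sup f\ge1/(4e)$, this gives (B′) with exponent $2$. For $y\ge0$ the function $(1+y)|\psi|$ increases, so Markov's inequality gives (B) with exponent $2$. For $y<0$ that bound follows from $|\psi|\le2$ and $F\le Ce^y$.

Now
$$\partial_\lambda\log k=e^t\{\gamma-(1-2/\lambda)t\}.$$
This is at least $\gamma-1$ on $\{0\le t\le1\}$, an event of probability at least $C^{-1}e^{-\lambda}/\gamma$. It is at most $2|t|e^{-|t|}\le1$ on $\{y\le0\}$, an event of probability at least $1/(2e)$. Its variance therefore satisfies
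$$I(\lambda)\ge C^{-1}(\gamma-2)^2e^{-\lambda}/\gamma\ge C^{-1}\lambda^{-2}.$$
Thus $\pi_J\ge1/(C\lambda)$, while the likelihood tends to $\prod_i\ell(y_i)>0$ as $\lambda\to\infty$. ∎

Finally, recording the causes cannot be dispensed with. The next result covers the Weibull–Dhillon competing risks model mentioned in [1].

**Proposition 4.7.** *Let $T=\min(T_1,T_2)$, where $T_1$ and $T_2$ are independent and each is Dhillon or Weibull with its own two unknown parameters. If only an i.i.d. sample of $T$ is observed, every monotone rule yields an improper posterior for every sample.*

*Proof.* By Theorem 2.3 and monotonicity, it suffices to treat the prior $\pi_V$ of one observation. Let $\log T_c$ have location $\mu_c$, scale $\sigma_c$ and standardized density $g_c$. Write $\nabla_c$ for the gradient in $(\mu_c,\sigma_c)$. Then $f=f_1R_2+f_2R_1$ and
$$\sigma_2^2\,\pi_V=D(\zeta),\qquad\zeta(y)=(\nabla_1f,\ \sigma_2\nabla_2f).$$

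Fix $(\mu_1,\sigma_1,\mu_2)$ and let $\sigma_2\to0$. For fixed $y<\mu_2$ and fixed $z$,
$$\zeta(y)\to(\nabla_1f_1(y),\,0,\,0),$$
$$\sigma_2\zeta(\mu_2+\sigma_2z)\to\big(g_2(z)\nabla_1R_1(\mu_2),\ -R_1(\mu_2)g_2'(z),\ -R_1(\mu_2)(zg_2(z))'\big).$$

In $D(\zeta)$, restrict two variables to $(-\infty,\mu_2)$ and substitute $y=\mu_2+\sigma_2z$ in the other two. The limiting determinant is block triangular. The analytic functions $g_c'$ and $(zg_c)'$ are linearly independent, so neither diagonal block has identically zero determinant. Fatou's lemma gives $\liminf\sigma_2^2\pi_V>0$.

If $\mu_2>\max_iy_i$, the likelihood tends to $\prod_if_1(y_i)>0$. The integral over $\sigma_2$ therefore diverges for all such $(\mu_1,\sigma_1,\mu_2)$. ∎

## 5. Applications to lifetime distributions

Put $z=\log\theta+\beta y$. Each kernel below is tame and log-concave. By Corollary 4.2, the $\pi_V$-posterior is proper under (6) on the whole parameter range shown.

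| Lifetime distribution | Kernel | Shape range |
|---|---|---|
| Generalized gamma | $\exp(\phi z-e^z)$ | $\phi>0$ |
| Generalized F | $e^{\phi_1z}(1+e^z)^{-\phi_1-\phi_2}$ | $\phi_1,\phi_2>0$ |
| Log exponential power | $\exp(-\lvert z\rvert^\phi)$ | $\phi>1$ |
| Log skew-normal | $e^{-z^2/2}\,\Phi(\phi z)$ | $\phi\in\mathbb R$ |

The generalized F family contains the Dhillon, Burr XII and Dagum laws. To check (B′), restrict it to $\phi_1,\phi_2>\phi_0$ for any fixed $\phi_0>0$, and put $h=\phi_1\phi_2/(\phi_1+\phi_2)>\phi_0/2$. Then
$$\psi=\beta\{\phi_1-(\phi_1+\phi_2)U\},\qquad U\sim\mathrm{Beta}(\phi_1,\phi_2).$$
The beta moments show that $\psi$ is centered, with variance at most $\beta^2h$ and kurtosis at most $3+6/h$.

The quantity $\beta^2\operatorname{Var}Y$ is the sum of the trigamma function at $\phi_1$ and $\phi_2$, and so is at most $(1+1/\phi_0)/h$. A density with supremum $1/\sigma$ has variance at least $\sigma^2/12$. Hence (B′) holds with $q'=4$. The same calculation, with $h=\phi$, applies to the generalized gamma family on $\phi>\phi_0$.

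On these unbounded ranges, the Jeffreys and reference posteriors are therefore proper for complete samples with two distinct values. In particular, the impropriety of the Jeffreys posterior found in [3] comes entirely from $\phi\to0$, where the density develops a sharp edge. The total variation prior needs no restriction there.

For a heavy-tailed example, let $z$ be Student with unknown degrees of freedom $\phi>\alpha$. Condition (A) follows from
$$(1+z^2/\phi)^{\phi+1}\ge\{1+z^2/(\alpha+1)\}^{\alpha+1}.$$
For $|z|\le1$, the quantity $|\rho\psi|$ is bounded. For $|z|>1$ it is at most $2(\phi+1)z^2/(\phi+z^2)$, which increases in $|z|$ and has third moment at most $120$. Markov's inequality gives (B) with $q=3$, so Theorem 4.1 applies to both priors.

## 6. Conclusions

The two-observation criterion for the Dhillon distribution is a general property of tame log-concave models. It always holds for the total variation prior. It holds for the Jeffreys prior under a moment condition with a sharp exponent. The same argument handles covariates, censoring, cure fractions and recorded competing risks, while for masked Dhillon or Weibull risks no monotone rule succeeds.

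Some questions remain. Condition (B) is sufficient, and we do not claim it is necessary in an individual model. Proposition 4.4 does not cover regression in which every unit enters late, or delayed entry combined with a cure fraction. The prior $\pi_V$ can be evaluated by simulating scores, but its small-sample frequentist performance has not been studied here.

## Appendix A. Proof of Lemma 2.1

Use the upper semicontinuous version of $f$, so that a mode exists. Put $z=(y-\mu)/\sigma$ and write $f(y)=\sigma^{-1}e^{-t}$. Concavity of $\log f$ between $\mu$ and $y$ gives $1\ge|z|(1-e^{-t})/t$. Since $t/(1-e^{-t})\le1+t$, we obtain $t\ge|z|-1$, which is (1). Integration gives $FR\le e^{1-|z|}$.

The function $\psi$ is nonincreasing in $y$. Hence (B′) and Markov's inequality give
$$F(y)R(y)\le P\{|\psi(Y)|\ge|\psi(y)|\}\le C|\sigma\psi(y)|^{-q'}.$$
For $2<q<q'$, a weighted geometric mean of the two bounds yields
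$$FR\,|\rho\psi|^q\le C(1+|z|)^qe^{-(1-q/q')|z|}\le C.\qquad∎$$

## Appendix B. Convergence of the integrals in (5)

The argument is of the kind used for Student regression in [7]. Drop the index $c$ and put
$$J(\sigma)=\int_{\mathbb R^p}\prod_{i=1}^n\frac{\sigma^\alpha}{(\sigma+|y_i-x_i^\top b|)^{1+\alpha}}\,db.$$
We must show that $\int_0^\infty\sigma^{r-p-1}J(\sigma)\,d\sigma<\infty$.

Each factor is at most $1/\sigma$ and integrates to $2/\alpha$ as a function of its residual. Suppose the covariates indexed by a set $\mathcal I$ span $\mathbb R^p$. Changing variables to $p$ independent residuals shows that the product over $\mathcal I$ has integral at most $C\sigma^{p-|\mathcal I|}$. Thus $J(\sigma)\le C\sigma^{p-n}$, which gives convergence at infinity when $r<n$.

Call $\mathcal I$ *exact* if the equations $y_i=x_i^\top b$, $i\in\mathcal I$, have a solution. A maximal exact set has spanning covariates, since otherwise an independent equation could be added. For a set that is not exact, the response vector has positive distance from the column space. There is therefore $\delta>0$ such that, for every $b$, the set $\{i:|y_i-x_i^\top b|<\delta\}$ lies in some maximal exact set $\mathcal I$.

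The factors outside that set $\mathcal I$ are at most $C\sigma^\alpha$. Summing over maximal exact sets gives, for $\sigma\le1$,
$$J(\sigma)\le C\sum_{\mathcal I}\sigma^{\alpha(n-|\mathcal I|)+p-|\mathcal I|}\le C\sigma^{\alpha(n-n^0)+p-n^0}.$$
The integral converges at zero when $r>n^0-\alpha(n-n^0)$. ∎

## Appendix C. Proof of Proposition 4.4

Conditionally on entry, the latent variables remain independent and tame. The bounds below factor over causes, so we write them for one cause.

**Truncated densities.** Let $f$ be log-concave with mode $\mu$ and supremum $1/\sigma$. Let $f^*=f\,\mathbf 1_{(a,\infty)}/R(a)$ have supremum $1/\sigma^*$. Call $f^*$ *type I* if $R(a)\ge1/2$, in which case $f^*\le2f$. Otherwise call it *type II*. For type II we claim that
$$\sigma^*\le\sigma,\qquad f^*(y)\le\frac1{\sigma^*}\,e^{3-(y-a)/\sigma^*}\quad(y>a).\tag{7}$$

Log-concavity makes $f/R$ nondecreasing and $f/F$ nonincreasing. If $a\ge\mu$, then $a$ is the mode of $f^*$ and $1/\sigma^*=f(a)/R(a)\ge1/\sigma$. If $a<\mu$, the mode is $\mu$ and $\sigma^*=\sigma R(a)$. On $[a,\mu]$ we then have $f\ge f(a)\ge F(a)/\sigma\ge1/(2\sigma)$, so $\mu-a\le2\sigma^*$. In both cases (1) gives (7).

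**Refining the boxes.** Fix a box with $2^j\le\sigma<2^{j+1}$. Subdivide its parameter set according to the type of each truncated variable. For type II, subdivide further according to the integer $j'\le j$ with $2^{j'}\le\sigma^*<2^{j'+1}$. By (7) and Theorem 3.1(a), all the resulting sets have uniformly bounded $\pi_V$-mass.

Put $\delta=y_i-a_i>0$, and sum the bounds on the likelihood factor of a truncated unit $i$ over its type and $j'$. For a censored unit the sum is at most
$$1+\sum_{j'\le j}e^{3-\delta2^{-j'-1}}\le C(1+\log_+\sigma).$$
For a failure it is at most
$$2\sup f_i(y_i\mid\lambda)+\sum_{j'\le j}2^{-j'}e^{3-\delta2^{-j'-1}}\le2\sup f_i(y_i\mid\lambda)+Ce^{-\delta2^{-j-2}}.\tag{8}$$
The supremum is over the parameter set of the box. The last term is needed only if type II occurs there.

**Case 1.** If there are $m$ units, the truncated ones together contribute at most $C(\sigma^{-m}+\sigma^{1/2})$. Apply (5) to the untruncated failures, with $r=-m$ and $r=1/2$, and take $\alpha$ large.

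**Case 2.** Replace $f$ by its truncation at $a_0=\min_ia_i$. This does not change the experiment, and now $\mu\ge a_0$. If unit $i$ has type II, then $[a_0,a_i]$ has probability above $1/2$. Hence $\sigma\le2(a_i-a_0)$ and, by (1), $\mu\le a_i+2\sigma$.

Type II thus occurs only in boxes lying in a fixed bounded region. There,
$$e^{-\delta2^{-j-2}}\le C\sigma^\alpha(\sigma+|y_i-\mu|)^{-1-\alpha}.$$
By (8), each failure obeys the same bound as an untruncated failure. The censored units together contribute at most $C(1+\sigma^{1/2})$. Apply (5) with $r=0$ and $r=1/2$, and take $\alpha$ large. ∎
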